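\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\SD}{{\rm SD}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\wal}{\mathrm{wal}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rd}{\,{\rm d}}

\title{The optimal order of the uniform projection criterion\\ for designs with many factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
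This paper asks how small the uniform projection criterion, the average squared discrepancy of the
two-dimensional projections, can be for a design with $n$ runs and $m$ factors. When $n$ is a power of two
and $n^{3/4}\le m\le n$, we show that the minimum over Latin hypercube designs has exact order $m^2/n^3$.
This holds under the binary stratified $L_2$-discrepancy with constant weights and under the centered,
wrap-around and mixture $L_2$-discrepancies. For the last three it also holds for every $n$ when
$n^{19/20}\le m\le n$. For exponential weights in a base $s$ that is a power of a prime $\ell$, we find the
exact order when $n$ is a power of $s$ and $n^{1-1/\ell^2}\le m\le n$. The main ingredient is a construction
from special linear groups. In base two it gives, for $N=2^\nu$, a Latin hypercube with $N^4$ runs and
$N^3-N$ factors in which any two columns are stratified on every $2^i\times2^j$ grid with $i+j=2\nu$. As
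$\nu\to\infty$, this number of factors is asymptotic to Rao's bound for the single grid $N\times N$.
\end{abstract}

\section{Introduction}

Computer experiments commonly rely on space-filling designs, and a discrepancy is a standard way to say how
well a design fills its domain \citep{Santner03,Fang18}. When there are many factors, a design of practical
size cannot fill the whole domain. It can still fill the low-dimensional projections, which govern the main
effects and the low-order interactions.

For this reason \citet{SunWangXu19} proposed the \emph{uniform projection criterion}, the mean of the squared
centered $L_2$-discrepancy (CD) over all pairs of factors. The criterion was related to orthogonality and
distance by \citet{WangSunXu22} and to strong orthogonal arrays by \citet{SunTang23}. \citet{Liu23} extended
it to the wrap-around and mixture $L_2$-discrepancies (WD and MD), among others. Recently, \citet{LiuWang26}
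studied the version $\Phi_{\SD}$ based on the stratified $L_2$-discrepancy of \citet{TianXu25}. They proved a
lower bound that is attained exactly when the runs are equidistant in a hierarchical metric, as they are in
the multiplication tables of \citet{TianXu24}.

Bounds of this equidistance type describe designs in which the number of factors $m$ is comparable to the
run size $n$, or larger. In a fixed base they become negative once $m/n$ falls below a constant. At the other
extreme, when $m$ is fixed, the optimal order $n^{-2}\log n$ belongs to classical discrepancy theory
\citep{Roth54,DickPill10}. Between the two lies a basic question: how fast can projection uniformity improve
as the experimenter pays for more runs per factor? Under the CD, or under $\Phi_{\SD}$ with constant weights,
a random Latin hypercube has a criterion value of order $1/n$. A random Latin hypercube based on a saturated
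orthogonal array \citep{Tang93} improves this to $m/n^2$.

Doing better calls for stratification on unbalanced grids, which is the purpose of strong orthogonal arrays
\citep{HeTang13}. Arrays with many columns are available for a few coarse grids, such as $s\times s^2$ and
$s^2\times s^2$ \citep{HeChengTang18,ShiTang20,ChenTang22}. For fine grids, good two-dimensional projections
have been sought by computer search \citep{JoeKuo08}. To determine the optimal order, however, one needs
grids of all shapes whose resolution grows with $n/m$, and one can afford to lose only a constant factor in
the number of columns.

In this paper we construct such designs and obtain the optimal order. If $n$ is a power of two and
$n^{3/4}\le m\le n$, the minimum over Latin hypercubes is of order
\[
m^2/n^3
\]
for $\Phi_{\SD}$ in base two with constant weights, and for the criteria based on the CD, WD and MD. The upper
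and lower bounds differ by a constant factor only. In narrower ranges of $m$, we also treat all prime power
bases with exponential weights, and all run sizes for the CD, WD and MD. We are not aware of an earlier
determination of the order in a range where both $m$ and $n/m$ grow like powers of $n$. The lower bounds are
elementary, and the work lies in attaining them. The columns of our designs are indexed by a special linear
group and are kept apart by the determinant, which is arranged to agree with an anisotropic norm form over a
polynomial ring. As a consequence, when $s$ is a prime power and the run size is a sufficiently large power
of $s^\nu$, stratification on \emph{all} $s^i\times s^j$ grids with $i+j=2\nu$ allows asymptotically as many
factors as an ordinary orthogonal array with $s^\nu$ levels. Our results leave the order open for $m<n^{3/4}$.

Section~\ref{sec2} fixes the notation and recalls the criteria. Section~\ref{sec3} states the lower bounds and
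the optimal orders. Section~\ref{sec4} gives the constructions. Section~\ref{sec5} treats the worst
two-dimensional projection and three-dimensional projections, and Section~\ref{sec6} discusses what remains
open. The proofs are collected in the Supplementary Materials at the end.

\section{Preliminaries}\label{sec2}

\subsection{Notation}

Let $\Z_q=\{0,\ldots,q-1\}$. An $(n,m,q)$ design is an $n\times m$ matrix $D=(x_{ak})$ over $\Z_q$. It is
U-type if every column contains all levels equally often, and it is a Latin hypercube design (LHD) if
moreover $q=n$. We identify $D$ with the $n$ points of $[0,1)^m$ that have coordinates
$z_{ak}=(2x_{ak}+1)/(2q)$. Point sets may have repeated points, $m\ge2$ throughout, and $P_{kl}$ is the
projection of a point set $P$ onto factors $k$ and $l$. Collapsing from $s^d$ to $s^p$ levels replaces $x$ by
$\lfloor x/s^{d-p}\rfloor$.

\begin{defi}
An $(n,m,s^p)$ design has \emph{pairwise strength} $w\le p$ if, for any two distinct columns and any
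$i,j\ge0$ with $i+j=w$, all cells of the $s^i\times s^j$ grid contain equally many runs.
\end{defi}

For $n=s^d$ this says that every two-dimensional projection is a $(d-w,d,2)$-net in base $s$. Pairwise
strength three yields a strong orthogonal array of strength $2+$ after collapsing to $s^2$ levels. Pairwise
strength $2\nu$ yields an orthogonal array of strength two with $s^\nu$ levels, so Rao's bound
\citep{Hedayat99} gives
\begin{equation}\label{eq:rao}
m\le\frac{n-1}{s^\nu-1}.
\end{equation}

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. In statements about the
stratified discrepancy, $C$ may depend on the base $s$ and the weight parameter $y$ below. Otherwise it is
absolute.

\subsection{Discrepancies and uniform projection criteria}

Fix integers $s\ge2$ and $p\ge1$. A vector $\bu\in\{0,\ldots,p\}^m$ divides $[0,1)^m$ into the $s^{|\bu|}$
cells of the $s^{u_1}\times\cdots\times s^{u_m}$ grid, where $|\bu|=\sum_ku_k$. For a set $P$ of $n$ points,
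the squared stratified $L_2$-discrepancy of \citet{TianXu25} with exponential weights is
\[
\SD^2(P)=\sum_{\bu}y^{|\bu|}\|\disc_\bu(P)\|^2,\qquad
\|\disc_\bu(P)\|^2=s^{-|\bu|}\sum_{\text{cells }R}\Bigl(\frac{|P\cap R|}{n}-s^{-|\bu|}\Bigr)^2 .
\]
Here $y\in(0,1]$, and $y=1$ gives constant weights. We use the abbreviations
\[
\beta=y/s^2=s^{-\alpha},\qquad \alpha=2+\log_s(1/y)\ge2 .
\]

The classical squared $L_2$-discrepancies \citep{Hickernell98,ZhouFangNing13,Fang18} have the form
${\rm Disc}(P;f)=\iint\prod_kf(x_k,x_k')\rd\sigma(\boldsymbol x)\rd\sigma(\boldsymbol x')$, where $\sigma$ is
the empirical measure of $P$ minus the uniform measure. By a \emph{classical kernel} we mean one of
\begin{align*}
f_{\rm CD}(x,x')&=1+\tfrac12|x-\tfrac12|+\tfrac12|x'-\tfrac12|-\tfrac12|x-x'|,\\
f_{\rm WD}(x,x')&=\tfrac32-|x-x'|+|x-x'|^2,\\
f_{\rm MD}(x,x')&=\tfrac{15}8-\tfrac14|x-\tfrac12|-\tfrac14|x'-\tfrac12|-\tfrac34|x-x'|+\tfrac12|x-x'|^2,
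\end{align*}
or the kernel $f_*(x,x')=2-\max(x,x')$ of the modified $L_2$-star discrepancy. The uniform projection
criteria are
\[
\Phi_{\SD}(P)=\frac1{m(m-1)}\sum_{k\ne l}\SD^2(P_{kl}),\qquad
\Phi_f(P)=\frac1{m(m-1)}\sum_{k\ne l}{\rm Disc}(P_{kl};f).
\]

\section{Optimal order of the uniform projection criterion}\label{sec3}

The lower bound of \citet[Theorem~2]{LiuWang26} can be written as
$\{c_1m-c_2(n-1)\}/\{(n-1)(m-1)\}$, where $c_1$ and $c_2$ depend on $s$, $p$ and the weights. For $s=2$, $y=1$
and $p\to\infty$ they tend to $4/9$ and $8/63$, so the bound is informative only when $m$ exceeds about
$2n/7$. A bound that stays positive is obtained by looking at a single resolution, just beyond the finest one
that \eqref{eq:rao} allows, and applying the inequality of \citet{Welch74}.

\begin{prop}\label{prop:lower}
Let $P$ be any set of $n$ points in $[0,1)^m$.
\begin{itemize}
\item[(i)] If $m\le n$ and $m(s^p-1)\ge2n$, then $\Phi_{\SD}(P)\ge2(3s)^{-2\alpha}\,n^{-1}(m/n)^{2\alpha-2}$.
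\item[(ii)] For every classical kernel $f$, we have $\Phi_f(P)\gtrsim\min(m,n)^2/n^3$.
\end{itemize}
\end{prop}

A condition on $p$ is needed in (i), because an orthogonal array of strength two with $s^p$ levels has
$\Phi_{\SD}=0$. The condition holds for all LHDs with $n=s^p$ and $3\le m\le n$. The next two theorems show
that both bounds have the right order when there are many factors.

\begin{theorem}\label{thm:SD}
Let $s$ be a power of a prime $\ell$, let $y\in(0,1]$ and let $n=s^d$. Suppose that
\[
n^{1-1/\ell^2}\le m\le n,\qquad p\le d,\qquad m(s^p-1)\ge2n .
\]
Then
\[
\min_D\Phi_{\SD}(D)\asymp\frac1n\Bigl(\frac mn\Bigr)^{2\alpha-2},
\]
whether the minimum is taken over all $(n,m,s^p)$ designs or over the U-type ones.
\end{theorem}

\begin{theorem}\label{thm:CD}
Suppose that either
\begin{itemize}
\item[(i)] $n$ is a power of two and $n^{3/4}\le m\le n$, or
\item[(ii)] $n$ is any integer and $n^{19/20}\le m\le n$.
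\end{itemize}
Then $\min\Phi_f\asymp m^2/n^3$ for every classical kernel $f$, whether the minimum is taken over all sets of
$n$ points in $[0,1)^m$ or over all $n\times m$ LHDs.
\end{theorem}

\begin{example}
Take $s=2$, constant weights and LHDs with $n=N^4$ and $m=N^3$, where $N=2^\nu$ grows. By
Theorem~\ref{thm:SD}, the optimal value of $\Phi_{\SD}$ has order $N^{-6}$. A random LHD has expected value of
order $N^{-4}$. Now expand an orthogonal array of strength two with $N$ levels into an LHD at random. The cell
counts on the $2\times2N$ grid are hypergeometric with variance of order $n/N$, so this grid alone contributes
order $N^{-5}$ to the expected value. Thus a uniform projection design gains as much over a random
array-based LHD as the latter gains over a random LHD.
\end{example}

Theorem~\ref{thm:CD} can be read as a statement about the cost of a prescribed accuracy.

\begin{coro}\label{cor:runs}
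Let $f$ be a classical kernel, $0<\varepsilon\le1/2$ and $m\ge1/\varepsilon$. The least $n$ for which some set
$P$ of $n$ points in $[0,1)^m$ has $\Phi_f(P)\le\varepsilon^2$ satisfies
\[
n\asymp\min\bigl\{(m/\varepsilon)^{2/3},\ \varepsilon^{-2}\bigr\}.
\]
\end{coro}

\section{Space-filling designs of optimal order}\label{sec4}

Let $s$ be a power of the prime $\ell$, and let $F=\GF(s)$, identified with $\Z_s$ by a fixed bijection. We use
the standard linear description of digital nets \citep{Niederreiter92}. Let $V$ be a vector space of dimension
$d$ over $F$. For each $k=1,\ldots,m$, take an ordered basis $e_{k1},\ldots,e_{kd}$ of $V$. The subspaces
$U_{k,i}=\operatorname{span}_F(e_{k1},\ldots,e_{ki})$ form the \emph{flag} of column $k$. The runs are the
$n=s^d$ linear maps $\theta:V\to F$, and run $\theta$ has the entry $\sum_i\theta(e_{ki})s^{d-i}$ in column
$k$. This defines an LHD. Put $\rho_k(v)=\min\{i:v\in U_{k,i}\}$ and
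\begin{equation}\label{eq:energy}
\cE_{kl}=\sum_{v\in V\setminus\{0\}}\beta^{\rho_k(v)+\rho_l(v)},\qquad
\cE=\frac1{m(m-1)}\sum_{k\ne l}\cE_{kl}.
\end{equation}
We call $\cE$ the \emph{energy} of the flags.

\begin{prop}\label{prop:flags}
This LHD has pairwise strength $w$ if and only if $U_{k,i}\cap U_{l,j}=\{0\}$ whenever $k\ne l$ and $i+j=w$.
After collapsing to $s^p$ levels, for any $p\le d$, it satisfies $\Phi_{\SD}\le2\cE$.
\end{prop}

A random flag violates the condition for $w=2\nu$ with a given flag with probability at most
$2\nu s^{2\nu}/n$. Greedy selection therefore guarantees about $n/(2\nu s^{2\nu})$ columns, whereas
\eqref{eq:rao} permits about $n/s^\nu$. The following construction closes this gap.

\subsection{Construction of designs using the special linear group of a Galois field}\label{sec41}

Fix $\nu\ge1$ and put $N=s^\nu$. Choose $c\in F$ such that $x^\ell-x+c$ has no root in $F$; this is possible
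because $x\mapsto x^\ell-x$ is not injective. Choose $\tau\ne0$ with $F(\tau)=\GF(N)$, and let
$\gamma\in\GF(N)$ satisfy $\gamma^\ell\tau=c$. The ring
\[
R=\GF(N)[\xi]/(\xi^\ell-\tau)
\]
has the basis $1,\xi,\ldots,\xi^{\ell-1}$ over $\GF(N)$. Let $\delta$ be the $\GF(N)$-linear map of $R$ with
$\delta(\xi^i)=i\xi^i$. For polynomials $\lambda,\mu\in F[\xi]$ of degree less than $\nu$, define the linear
map
\begin{equation}\label{eq:M}
M(\lambda,\mu)=\lambda+\mu\,(\delta+\gamma\xi)
\end{equation}
of $R$, where elements of $R$ act by multiplication. We regard it as an $\ell\times\ell$ matrix over $\GF(N)$.

To describe its determinant, put $t=\xi^\ell$ in $F[\xi]$. For $\varphi=\sum_i\varphi_i\xi^i$ write
$[\varphi]=\sum_h\varphi_{\ell h}t^h$, and let
\[
Q(\lambda,\mu)=\lambda^\ell-[\lambda\mu^{\ell-1}]+c\mu^\ell\in F[t].
\]

\begin{prop}\label{prop:norm}
Let $(\lambda,\mu)\ne(0,0)$ have degrees less than $\nu$. Then $\det M(\lambda,\mu)$ is the value of
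$Q(\lambda,\mu)$ at $t=\tau$, and
\begin{equation}\label{eq:deg}
\deg_tQ(\lambda,\mu)=\max(\deg\lambda,\deg\mu).
\end{equation}
In particular $M(\lambda,\mu)$ is invertible, and its determinant determines the polynomial $Q(\lambda,\mu)$.
\end{prop}

The algebra here is classical. The form $Q$ is a restriction of the norm form of a cyclic division algebra
over $F(t)$, and we compute it with a formula of \citet{Jacobson37}. Quaternion algebras over function fields
were reduced to matrices over finite fields by \citet{Morgenstern94} to build Ramanujan graphs. For $s=2$, a
related quadratic equation describes the badly approximable power series of \citet{BaumSweet77}. The feature
that matters for designs is that $\lambda\mapsto Q(\lambda,0)=\lambda^\ell$ is injective, combined with the
following order of the digits.

Let $V$ be the space of $\ell\times\ell$ matrices over $\GF(N)$, which has dimension $\ell^2\nu$ over $F$. Put
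\begin{equation}\label{eq:basis}
e_i=M(\xi^{i-1},0),\qquad e_{\nu+i}=M(0,\xi^{\nu-i}),\qquad i=1,\ldots,\nu .
\end{equation}
Thus the degrees first go up in $\lambda$ and then come down in $\mu$. These $2\nu$ matrices are linearly
independent over $F$ by Proposition~\ref{prop:norm}. The columns of the design are indexed by the matrices
$g\in\SL_\ell(N)$ of determinant one. The basis of column $g$ begins with $ge_1,\ldots,ge_{2\nu}$ and is then
completed to a basis of $V$. The numbers of runs and factors are
\[
n_0=N^{\ell^2},\qquad m_0=|\SL_\ell(N)|=N^{\ell^2-1}\prod_{i=2}^\ell(1-N^{-i}).
\]

\begin{theorem}\label{thm:rao}
For every completion of the bases, the above $n_0\times m_0$ LHD has pairwise strength $2\nu$. More generally,
if $n=s^d$ with $d=\ell^2\nu$ or $d\ge(\ell^2+1)\nu$, there is an LHD of pairwise strength $2\nu$ with $n$
runs and
\[
m=\frac nN\prod_{i=2}^\ell(1-N^{-i})\ \ge\ \Bigl(1-\frac2N\Bigr)\frac{n-1}{N-1}
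\]
factors. Hence Rao's bound \eqref{eq:rao} is asymptotically attained for these run sizes as $N\to\infty$.
\end{theorem}

\begin{example}
Let $s=2$, $\nu=2$ and $\GF(4)=\{0,1,\tau,\tau^2\}$, so that $c=1$ and $\gamma=\tau$. Then
\[
e_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
e_2=\begin{pmatrix}0&\tau\\1&0\end{pmatrix},\quad
e_3=\begin{pmatrix}\tau^2&\tau\\0&\tau^2\end{pmatrix},\quad
e_4=\begin{pmatrix}0&\tau^2\\\tau&1\end{pmatrix}.
\]
Multiplication by $g\in\SL_2(4)$ preserves determinants. The matrices $e_1,e_2,e_1+e_2$ have the distinct
determinants $1,\tau,\tau^2$, which gives stratification on the $4\times4$ grid. The matrices $e_3$,
$e_3+e_1$, $e_3+e_2$, $e_3+e_1+e_2$ have determinants $\tau,\tau^2,\tau,\tau^2$. None equals $\det e_1$, which
gives stratification on the $2\times8$ and $8\times2$ grids. Table~\ref{tab} lists this design and the next
members of the family.
\end{example}

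\begin{table}[htbp]
\centering
\caption{Binary LHDs from Theorem~\ref{thm:rao} and Rao's bound.}\label{tab}
\begin{tabular}{ccrrrc}
\toprule
$\nu$ & Pairwise strength & Runs & Factors & Bound \eqref{eq:rao} & Ratio\\
\midrule
2 & 4 & 256 & 60 & 85 & 0.706\\
3 & 6 & 4096 & 504 & 585 & 0.862\\
4 & 8 & 65536 & 4080 & 4369 & 0.934\\
5 & 10 & 1048576 & 32736 & 33825 & 0.968\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Some restriction on $d$ is necessary in Theorem~\ref{thm:rao}. Suppose that an LHD with $n=2^{2\nu}$ runs has
pairwise strength $2\nu$ in base two. The first $2\nu-1$ digits of column $k$ group the runs into pairs. The
two runs of a pair have the same leading digit in column $k$ and opposite leading digits in all other columns.
The set of vectors of leading digits is therefore invariant under $m$ translations of $\GF(2)^m$, which span a
space of dimension at least $m-1$. Hence $m\le2\nu+1$, although \eqref{eq:rao} would allow $2^\nu+1$ factors.
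\end{remark}

Theorem~\ref{thm:rao} removes the contribution of all grids with $i+j\le2\nu$. There are about $2\nu$ grids of
each slightly larger order. If they behaved as in a random design, they would cost an additional factor $\nu$.
The degree formula \eqref{eq:deg} controls these grids as well.

\begin{theorem}\label{thm:energy}
Complete the bases uniformly at random, independently for different $g$. Then
\[
\E\,\cE\lesssim N\beta^{2\nu}/m_0 .
\]
\end{theorem}

For $s=2$ and $y=1$ the right-hand side has order $N^{-6}\asymp m_0^2/n_0^3$, which matches
Proposition~\ref{prop:lower}.

\subsection{More methods for constructing designs of optimal order}\label{sec42}

Three operations carry these designs to other sizes. The first two are standard for codes and nets, and they
suffice for Theorem~\ref{thm:SD}.

\smallskip\noindent\textbf{Deleting.}
Keep a uniformly random subset of the columns, of a prescribed size at least two. The expected values of
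$\cE$, $\Phi_{\SD}$ and $\Phi_f$ are unchanged.

\smallskip\noindent\textbf{Shortening.}
Intersect all the flags with one uniformly random subspace $V'$ of codimension $r$. This divides the run size
by $s^r$. A nonzero $v$ lies in $V'$ with probability at most $s^{-r}$, and in that case $\rho_k(v)$ is
replaced by $\dim(U_{k,\rho_k(v)}\cap V')\ge\rho_k(v)-r$. The new energy $\cE'$ therefore satisfies
\begin{equation}\label{eq:short}
\E\,\cE'\le(s\beta^2)^{-r}\cE .
\end{equation}

\smallskip\noindent\textbf{Stacking.}
To reach arbitrary run sizes, we stack scrambled copies of the binary design. The method is a variant of the
Kronecker construction with a difference matrix \citep{Hedayat99}, here an approximate one formed from a
multiplicative character. A \emph{scrambling} flips or keeps the $i$th binary digit of $z\in[0,1)$ according
to a bit attached to the first $i-1$ digits, for every $i\ge1$. It is \emph{uniform} if all these bits are
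independent and fair \citep{Owen95}. Scramblings form a group, and the uniform law is invariant under
composition on either side. Let $T$ be the scrambling that reads the first $\nu$ digits as the integer
$\sum_{i\le\nu}z_i2^{i-1}$, adds one modulo $N$, and keeps the later digits. It permutes the $N$ dyadic
intervals of length $1/N$ cyclically.

Take $s=2$, $J=N^3/2$ and a prime $q\equiv1\pmod{JN}$. Let $\ind:\GF(q)^\times\to\Z_{JN}$ be a surjective
homomorphism, and set $\ind0=0$. The stacked point set has $qJ$ factors $k=(a,b)\in\GF(q)\times\Z_J$. It has
$q$ blocks of $n_0=N^4$ runs, indexed by $r\in\GF(q)$. Define $j_{rk}\in\Z_J$ and $h_{rk}\in\Z_N$ by
\begin{equation}\label{eq:stack}
\ind(r+a)+b\equiv j_{rk}+Jh_{rk}\pmod{JN}.
\end{equation}
In block $r$, factor $k$ is column $g_r(j_{rk})$ of the design of Section~\ref{sec41}, transformed by
\[
\psi_{rk}\circ T^{h_{rk}}\circ\sigma_{r,j_{rk}} .
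\]
Here $g_r:\Z_J\to\SL_2(N)$ is a uniformly random injection, $\sigma_{r,j}$ is a uniform scrambling, and
$\psi_{rk}$ is uniform among the scramblings that keep the first $\nu$ digits. All these choices are
independent. Adding a few independent uniform runs and replacing every column by its ranks gives the LHDs of
Theorem~\ref{thm:CD}(ii).

\section{Further results}\label{sec5}

\subsection{The worst two-dimensional projection}

An average may hide a few poor pairs of factors. Stacking avoids this, because each pair of factors meets many
different pairs of columns of the original design. For $u,u'\in[0,1]$ let
\[
\Delta_{kl}(u,u';P)=\frac1n\#\{a:z_{ak}<u,\ z_{al}<u'\}-uu',\qquad
\Delta^*(P)=\max_{k\ne l}\sup_{u,u'}|\Delta_{kl}(u,u';P)|.
\]
Thus $\Delta^*$ is the largest star discrepancy of a two-dimensional projection.

\begin{theorem}\label{thm:star}
Let $n$ be any integer and $n^{19/20}\le m\le n$. Every set $P$ of $n$ points in $[0,1)^m$ has
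$\Delta^*(P)\gtrsim m/n^{3/2}$. There is an $n\times m$ LHD $D$ with
\[
\Delta^*(D)\lesssim\frac{m\sqrt{\log n}}{n^{3/2}}
\qquad\text{and}\qquad
\Phi_f(D)\lesssim\frac{m^2}{n^3}\ \text{ for every classical kernel }f.
\]
\end{theorem}

The error in any cell of a two-dimensional grid is at most $4\Delta^*$, so
$\Phi_{\SD}\le16(p+1)^2(\Delta^*)^2$. Consequently, in any integer base $s\ge2$ with constant weights, the
minimum of $\Phi_{\SD}$ over LHDs with $n=s^p\ge3$ and $n^{19/20}\le m\le n$ is $m^2/n^3$ up to a factor
$O((\log n)^3)$.

\subsection{A remark on three-dimensional projections}

\citet{LiuWang26} asked about the average $\Phi_{\SD,3}$ of $\SD^2$ over all triples of factors, for U-type
designs that need not be orthogonal arrays. The gain found above cannot be carried over to triples.

\begin{prop}\label{prop:three}
If $D$ is a U-type $(n,m,s^p)$ design with $3\le m\le n$ and $(m-1)s^p\ge2n$, then
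$\Phi_{\SD,3}(D)\gtrsim n^{-1}(m/n)^{\alpha-1}$.
\end{prop}

For constant weights this bound is $m/n^2$. It exceeds the two-dimensional optimum in Theorem~\ref{thm:SD} by
the factor $n/m$. We do not know whether it is sharp.

\section{Discussion}\label{sec6}

For constant weights and for the classical kernels, the optimal uniform projection criterion is smaller than
its value for a random design by the square of the number of runs per factor, throughout the ranges of
Theorems~\ref{thm:SD} and~\ref{thm:CD}. In those ranges the only obstruction, up to a constant, is Rao's bound
for one square grid. The constants have not been optimized, and the designs are shown to be optimal in order
only.

The main open problem is the range of $m$. By the bound of \citet{Roth54}, the order $m^2/n^3$ cannot persist
for $m\le\sqrt n$. Between $\sqrt n$ and $n^{3/4}$ we have no matching construction. Our proof needs the norm
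$Q$ to be recoverable from its value in $\GF(N)$, and for $2\times2$ matrices this confines the structured part
of each flag to half of the digits. It would also be useful to obtain the exponent $3/4$ in odd
characteristic and for all run sizes, and to treat factors with different numbers of levels.

\section*{Supplementary Materials}

\subsection*{S1. Lower bounds}

Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\langle v,v'\rangle=n^{-1}\sum_av_a\overline{v'_a}$. Let
$v_1,\ldots,v_K\in\mathbb C^n$ have entries of modulus one, with $K\ge2n$. Their Gram matrix has trace $K$ and
rank at most $n$, so the sum of its squared eigenvalues is at least $K^2/n$. This gives Welch's inequality in
the form
\begin{equation}\label{eq:welch}
\sum_{i\ne j}|\langle v_i,v_j\rangle|^2\ge\frac{K^2}n-K\ge\frac{K^2}{2n}\ge K .
\end{equation}
For $b\in\Z_{s^i}$ let $\chi^{(i)}_b(z)=e(b\lfloor s^iz\rfloor/s^i)$. Parseval's identity on
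$\prod_k\Z_{s^{u_k}}$ gives
\begin{equation}\label{eq:pars}
\sum_{\boldsymbol b\ne\boldsymbol0}\Bigl|\frac1n\sum_{a=1}^n\prod_k\chi^{(u_k)}_{b_k}(z_{ak})\Bigr|^2
=s^{2|\bu|}\|\disc_\bu(P)\|^2 .
\end{equation}

\begin{lemma}\label{lem:kernels}
For every classical kernel $f$ and every $P$, we have
$\Phi_{f_{\rm WD}}(P)\lesssim\Phi_f(P)\lesssim\Phi_{f_*}(P)$. Moreover,
\begin{equation}\label{eq:star}
{\rm Disc}(P_{kl};f_*)=\int_0^1\!\!\int_0^1
\bigl\{\Delta_{kl}(u,u';P)^2+\Delta_{kl}(u,1;P)^2+\Delta_{kl}(1,u';P)^2\bigr\}\rd u\rd u'.
\end{equation}
\end{lemma}

\begin{proof}
Both $f_{\rm CD}$ and $f_*$ reproduce the Sobolev space $H^1[0,1]$, with squared norms
$\varphi(1/2)^2+\int\varphi'^2$ and $\varphi(1)^2+\int\varphi'^2$. The expansion
\begin{equation}\label{eq:wd}
f_{\rm WD}(x,x')=\frac43+\sum_{b\in\Z\setminus\{0\}}\frac{e(b(x-x'))}{2\pi^2b^2}
\end{equation}
shows that $f_{\rm WD}$ reproduces the periodic subspace of $H^1[0,1]$. Also
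$f_{\rm MD}=\frac12f_{\rm WD}+\frac58+\frac12\int_0^1\eta_u(x)\eta_u(x')\rd u$, where $\eta_u$ is the indicator
of $[u,1]$ for $u\le1/2$ and of $[0,u)$ for $u>1/2$. Hence the space of $f_{\rm MD}$ lies between these two
spaces. If the space of a kernel $f$ is contained in that of $f'$, then $Cf'-f$ is nonnegative definite for
some $C$ \citep{Aronszajn50}, and so is $C^2f'\otimes f'-f\otimes f$. This proves the comparison. Formula
\eqref{eq:star} follows from $f_*(x,x')=1+\int_0^11\{x<u\}1\{x'<u\}\rd u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(i) Let $i$ be the least integer with $m(s^i-1)\ge2n$. Then $1\le i\le p$ and $s^i\le3sn/m$. Apply
\eqref{eq:welch} to the vectors $(\chi_b^{(i)}(z_{ak}))_{a}$ with $k\le m$ and $b\ne0$. By \eqref{eq:pars} with
$\bu=(i,i)$, the pairs from different columns contribute at most $m(m-1)\beta^{-2i}\Phi_{\SD}$. Within one
column, each nonzero difference $b-b'$ occurs at most $s^i$ times. By \eqref{eq:pars} with $\bu=(i,0)$, such
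pairs contribute at most $ms^i\beta^{-i}\Phi_{\SD}\le m\beta^{-2i}\Phi_{\SD}$ in total. Therefore
$\Phi_{\SD}\ge2n\beta^{2i}/m^2$, and $\beta^{2i}=s^{-2\alpha i}\ge(3sn/m)^{-2\alpha}$.

(ii) By Lemma~\ref{lem:kernels} we may take $f=f_{\rm WD}$. Let $H=\lceil2n/m\rceil\le3n/\min(m,n)$. Apply
\eqref{eq:welch} to the $mH$ vectors $(e(bz_{ak}))_a$ with $1\le b\le H$. By \eqref{eq:wd}, the pairs from
different columns contribute $O(m^2H^4\Phi_f)$, and the pairs within columns contribute $O(mH^3\Phi_f)$. Hence
$m^2H^2/n\lesssim m^2H^4\Phi_f$, that is, $\Phi_f\gtrsim1/(nH^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let $i$ be least with $(m-1)s^i\ge2n$, so that $1\le i\le p$ and $s^i\le3sn/m$. Fix a column $l$, and consider
the $(m-1)s^i$ vectors $(\chi_1^{(1)}(z_{ak})\chi_b^{(i)}(z_{al}))_a$ with $k\ne l$ and $b\in\Z_{s^i}$. Those
with the same $k$ are orthogonal, because column $l$ is balanced. By \eqref{eq:welch} and \eqref{eq:pars},
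\[
(m-1)s^i\le s^i\,s^{2(i+2)}\sum_{k\ne k'}\|\disc_{(1,1,i)}(D_{kk'l})\|^2,
\]
where $k,k'\ne l$ and $D_{kk'l}$ is the projection onto the three factors. Multiplying by $y^{i+2}$ and
averaging over $l$ gives $\Phi_{\SD,3}(D)\ge\beta^{i+2}/(m-2)\gtrsim m^{-1}(m/n)^\alpha$.
\end{proof}

\subsection*{S2. Flags, the norm form and Rao's bound}

\begin{proof}[Proof of Proposition~\ref{prop:flags}]
Let $K=|U_{k,i}\cap U_{l,j}|$. The cell of run $\theta$ in the $s^i\times s^j$ grid is given by the
restrictions of $\theta$ to $U_{k,i}$ and $U_{l,j}$. The runs are thus spread equally over
$|U_{k,i}+U_{l,j}|=s^{i+j}/K$ cells. This proves the first assertion and shows that
$\|\disc_{(i,j)}(D_{kl})\|^2=s^{-2(i+j)}(K-1)$. Hence
\[
\SD^2(D_{kl})\le\sum_{v\ne0}\ \sum_{i\ge\rho_k(v)}\ \sum_{j\ge\rho_l(v)}\beta^{i+j}
=\frac{\cE_{kl}}{(1-\beta)^2}\le2\cE_{kl}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:det}
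Let $E$ be a field of characteristic $\ell$, let $\tau\in E^\times$ and $R=E[\xi]/(\xi^\ell-\tau)$. Let
$\delta$ be the $E$-linear map with $\delta(\xi^i)=i\xi^i$. For $\varphi\in R$, let $[\varphi]$ be the
coefficient of $1$ in the basis $1,\ldots,\xi^{\ell-1}$. Then $\varphi^\ell\in E$, multiplication by $\varphi$
has determinant $\varphi^\ell$, and
\[
\det(\delta+\varphi)=\varphi^\ell-[\varphi].
\]
\end{lemma}

\begin{proof}
The $\ell$th power map is additive, so $\varphi^\ell\in E$. Thus $(\det\varphi)^\ell=(\varphi^\ell)^\ell$, and
$\det\varphi=\varphi^\ell$ because $\ell$th roots in $E$ are unique. The map $\delta$ is a derivation of $R$.
For any derivation of a commutative ring of characteristic $\ell$, the formula of \citet{Jacobson37} states
that, as operators,
\[
(\delta+\varphi)^\ell=\delta^\ell+\varphi^\ell+\delta^{\ell-1}(\varphi).
\]
(For $\ell=2$ this is the product rule.) Here $\delta^\ell=\delta$ and
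$\delta^{\ell-1}(\varphi)=\varphi-[\varphi]$. So $A=\delta+\varphi$ satisfies
$A^\ell-A=\varphi^\ell-[\varphi]$. Since $\xi^{-1}A\xi=A+1$, the eigenvalues of $A$ in an algebraic closure are
$x,x+1,\ldots,x+\ell-1$ for some $x$. Their product is $x^\ell-x=\varphi^\ell-[\varphi]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
Let $h=\max(\deg\lambda,\deg\mu)$. Then $Q(\lambda,\mu)$ has degree at most $h$ in $t$, and its coefficient of
$t^h$ is $\lambda_h^\ell-\lambda_h\mu_h^{\ell-1}+c\mu_h^\ell$. If $\mu_h=0$, this is $\lambda_h^\ell\ne0$.
Otherwise it is $\mu_h^\ell(x^\ell-x+c)\ne0$ with $x=\lambda_h/\mu_h$. This proves \eqref{eq:deg}. As $\tau$ has
degree $\nu$ over $F$, evaluation at $\tau$ is injective on polynomials of degree less than $\nu$.

If $\mu=0$, the determinant formula follows directly from Lemma~\ref{lem:det}. If $\mu\ne0$, then
$\mu^\ell=\sum_i\mu_i^\ell\tau^i\ne0$ in $R$, so $\mu$ is a unit and $\lambda/\mu=\lambda\mu^{\ell-1}/\mu^\ell$.
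Write $M(\lambda,\mu)=\mu(\delta+\gamma\xi+\lambda/\mu)$. Since $(\gamma\xi)^\ell=c$ and $[\gamma\xi]=0$,
Lemma~\ref{lem:det} gives
\[
\det M(\lambda,\mu)=\mu^\ell\bigl(c+\lambda^\ell/\mu^\ell-[\lambda\mu^{\ell-1}]/\mu^\ell\bigr),
\]
which is $Q(\lambda,\mu)$ at $t=\tau$.
\end{proof}

Write $U_i=\operatorname{span}_F(e_1,\ldots,e_i)$ for $i\le2\nu$, so that $U_{g,i}=gU_i$. For $0\le i\le\nu$,
\eqref{eq:basis} gives
\begin{equation}\label{eq:U}
U_i=\{M(\lambda,0):\deg\lambda<i\},\qquad
U_{2\nu-i}=\{M(\lambda,\mu):\deg\lambda,\deg\mu<\nu,\ \xi^i\mid\mu\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rao}]
Let $i\le\nu$, and suppose that $gM(\lambda,0)=g'M(\lambda',\mu')$ is a nonzero element of
$gU_i\cap g'U_{2\nu-i}$. Taking determinants and using Proposition~\ref{prop:norm}, we get
$Q(\lambda',\mu')=Q(\lambda,0)$. By \eqref{eq:deg}, $\deg\mu'\le\deg\lambda<i$. But $\xi^i$ divides $\mu'$, so
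$\mu'=0$. Then $\lambda'^\ell=\lambda^\ell$, and hence $\lambda'=\lambda$. Since $M(\lambda,0)$ is invertible,
$g=g'$. Proposition~\ref{prop:flags} now gives pairwise strength $2\nu$.

If $d\ge(\ell^2+1)\nu$, let $E=\GF(s^{d-\ell^2\nu})$. Fix an $F$-linear injection $\iota$ from the polynomials
of degree less than $\nu$ into $E$. Work in $V\times E$, index the columns by $(g,x)\in\SL_\ell(N)\times E$, and
replace $gM(\lambda,\mu)$ by $(gM(\lambda,\mu),x\iota(\lambda))$. For a common nonzero vector, the preceding
argument gives $g=g'$ and $\lambda=\lambda'\ne0$. The second coordinate then gives $x=x'$. The number of
columns is $m_0|E|$, as stated. Finally, $\prod_{i=1}^\ell(1-N^{-i})\ge1-2/N$.
\end{proof}

\subsection*{S3. The energy and the stratified criterion}

\begin{lemma}\label{lem:fibre}
Let $1\le j\le\nu$ and $\mu=\xi^{\nu-j}\tilde\mu$ with $\tilde\mu\ne0$ and $\deg\tilde\mu<j$. For each
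$x\in\GF(N)$, at most $s^{(j+s)/2}$ polynomials $\lambda$ of degree less than $\nu$ satisfy
$\det M(\lambda,\mu)=x$.
\end{lemma}

\begin{proof}
Two solutions have the same polynomial $Q$, so their difference $\lambda$ satisfies
$\lambda^\ell=[\lambda\mu^{\ell-1}]$. Apply Lemma~\ref{lem:det} with $E=F(t)$ and $t$ in place of $\tau$, so
that $R=F(\xi)$. For $\varphi=\lambda/\mu$ we have $\varphi^\ell=[\varphi]$, and therefore $\delta+\varphi$ is
singular. Thus $\varphi=-\delta(\eta)/\eta$ for some nonzero $\eta\in F(\xi)$, where
$\delta=\xi\,{\rm d}/{\rm d}\xi$. Factoring $\eta$ gives
\[
\varphi=a_0+\sum_Ga_G\,\xi G'/G,\qquad a_0,a_G\in\GF(\ell),
\]
where $G$ runs over monic irreducible polynomials other than $\xi$. Each $G$ is separable, so $a_G\ne0$ forces
a pole of $\varphi$ at $G$, and hence $G\mid\tilde\mu$. At most $s-1$ of these divisors are linear, so there
are at most $\{(j-1)+(s-1)\}/2$ of them. This leaves at most $\ell^{(j+s)/2}$ choices of $\varphi$.
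\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
In this proof $(A,B)=\sum_{v\ne0}A(v)B(v)$. We use $s\beta\le1/s\le1/2$ throughout. Split the function
$w_g(v)=\beta^{\rho_g(v)}$ on $V\setminus\{0\}$ as $A_g+B_g+C_g$, according to whether $\rho_g(v)\le\nu$,
$\nu<\rho_g(v)\le2\nu$ or $\rho_g(v)>2\nu$. Put $A=\sum_gA_g$ and $B=\sum_gB_g$. By Theorem~\ref{thm:rao},
$(A_g,A_{g'})=0$ for $g\ne g'$. All the functions are nonnegative, so
\begin{equation}\label{eq:split}
m_0(m_0-1)\cE\le2(A,B)+(B,B)+2\sum_{g\ne g'}(C_g,w_{g'}).
\end{equation}
We show that each term has expectation $O(m_0N\beta^{2\nu})$.

For $X\in U_{2\nu}$ let $\rho(X)=\min\{i:X\in U_i\}$. The group $\SL_\ell(N)$ acts simply transitively on the
$m_0$ matrices of any given nonzero determinant. Hence $A(v)=a(\det v)$ and $B(v)=b(\det v)$, where
$a(0)=b(0)=0$ and
\[
a(x)=\sum_{X\in U_\nu\setminus\{0\},\ \det X=x}\beta^{\rho(X)},\qquad
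b(x)=\sum_{X\in U_{2\nu}\setminus U_\nu,\ \det X=x}\beta^{\rho(X)}.
\]

\emph{The first term.} We have $(A,B)=m_0\sum_{X\in U_{2\nu}\setminus U_\nu}\beta^{\rho(X)}a(\det X)$. Let
$X=M(\lambda,\mu)$ have $\rho(X)=\nu+j$ and $\max(\deg\lambda,\deg\mu)=i-1$. By Proposition~\ref{prop:norm}, at
most one $M(\lambda',0)$ has the same determinant, and then $\deg\lambda'=i-1$. So $a(\det X)\le\beta^i$. By
\eqref{eq:U}, $\mu$ is a nonzero multiple of $\xi^{\nu-j}$. Thus $h=i+j-\nu\ge1$, and for given $i$ and $j$
there are at most $s^i$ choices of $\lambda$ and $s^h$ choices of $\mu$. It follows that
\[
(A,B)\le m_0\sum_{i=1}^\nu\sum_{h\ge1}s^{i+h}\beta^{2\nu+h}\le2m_0N\beta^{2\nu}.
\]

\emph{The second term.} If $\rho(X)=\nu+j$, there are at most $s^j$ choices of $\mu$. By
Lemma~\ref{lem:fibre} and $\beta s^{3/2}\le s^{-1/2}$,
\[
b(x)\le\sum_{j\ge1}\beta^{\nu+j}s^js^{(j+s)/2}\lesssim\beta^\nu .
\]
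Hence $(B,B)=m_0\sum_xb(x)^2\lesssim m_0N\beta^{2\nu}$.

\emph{The third term.} For $v\notin gU_{2\nu}$ and $i>2\nu$, the probability that $v\in U_{g,i}$ is
$(s^i-s^{2\nu})/(n_0-s^{2\nu})\le s^i/n_0$. So $\E\,C_g(v)\le\sum_{i>2\nu}(s\beta)^i/n_0\le N^2\beta^{2\nu}/n_0$.
Also $\sum_{v\ne0}w_{g'}(v)\le\sum_{i\ge1}(s\beta)^i\le1$. The completions for $g$ and $g'$ are independent,
and $m_0\le n_0/N$. Therefore
\[
\E\sum_{g\ne g'}(C_g,w_{g'})\le m_0^2N^2\beta^{2\nu}/n_0\le m_0N\beta^{2\nu}.
\]
Inserting the three bounds into \eqref{eq:split} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SD}]
The lower bound is Proposition~\ref{prop:lower}(i). For the upper bound, take the least $\nu\ge1$ with
$m_0\ge m$. Since $\frac12N^{\ell^2-1}\le m_0\le N^{\ell^2-1}$ for every $\nu$, we have
\[
m\le N^{\ell^2-1}\le2s^{\ell^2-1}m .
\]
The assumption $m\ge n^{1-1/\ell^2}$ gives $N^{\ell^2}\ge n$, so $r=\ell^2\nu-d\ge0$. Shorten the flags of
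Theorem~\ref{thm:energy} by $r$ dimensions and keep $m$ random columns. Note that $s\beta^2=s^{1-2\alpha}$ and
$s^{\nu-r}=n/N^{\ell^2-1}\asymp n/m$. By \eqref{eq:short}, some outcome consists of $m$ flags in dimension $d$
with
\begin{equation}\label{eq:final}
\cE\lesssim\frac{(s\beta^2)^{\nu-r}}{m_0}\lesssim\frac1m\Bigl(\frac mn\Bigr)^{2\alpha-1}
=\frac1n\Bigl(\frac mn\Bigr)^{2\alpha-2}.
\end{equation}
Collapsing the resulting LHD to $s^p$ levels gives a U-type design, and Proposition~\ref{prop:flags} applies.
\end{proof}

\subsection*{S4. Classical kernels when the run size is a power of two}

From now on $s=2$ and $\beta=1/4$. The next lemma is a standard Walsh function computation; compare
\citet{DickPill10}.

\begin{lemma}\label{lem:scr}
Apply independent uniform scramblings to columns $k$ and $l$ of an LHD with $n=2^d$ runs defined by flags.
The resulting set $P$ satisfies $\E\,\Delta_{kl}(u,u';P)=0$ and $\E\,\Delta_{kl}(u,u';P)^2\le\cE_{kl}+2n^{-2}$
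for all $u,u'\in[0,1]$.
\end{lemma}

\begin{proof}
Each scrambled point is uniform on the square, so the mean is zero. For a finitely supported binary sequence
$b$, let $\wal_b(z)=(-1)^{\sum_ib_iz_i}$, where the $z_i$ are the binary digits of $z$. Let $\rho(b)$ be the
last nonzero position of $b$, with $\rho(0)=0$. The coefficient of $\wal_b$ in the indicator of $[0,u)$ has
modulus at most $2^{-\rho(b)}$. Indeed, for $b\ne0$ only the dyadic interval of length $2^{1-\rho(b)}$
containing $u$ contributes, and it contributes at most half its length. Put
$S(b,b')=n^{-1}\sum_a\wal_b(z_{ak})\wal_{b'}(z_{al})$. The law of $P$ is unchanged if an independent uniform
digit sequence is added modulo two to each column. Parseval's identity with respect to these two sequences
gives
\[
\E\,\Delta_{kl}(u,u';P)^2\le\sum_{(b,b')\ne(0,0)}4^{-\rho(b)-\rho(b')}\,\E\,S(b,b')^2 .
\]
A scrambling acts orthogonally on the span of the $\wal_b$ with a given value of $\rho(b)$. Hence the sum of
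$S(b,b')^2$ over $\rho(b)=i$ and $\rho(b')=j$ is unchanged by scrambling. Before scrambling, and for
$i,j\le d$, we have $S(b,b')=1$ if $\sum_hb_he_{kh}=\sum_hb'_he_{lh}$, and $S(b,b')=0$ otherwise. So the terms
with $i,j\le d$ add up to $\cE_{kl}$. If $\max(i,j)>d$, the $n$ summands of $S(b,b')$ are uncorrelated signs,
because the runs differ in their first $d$ digits in each column. Then $\E\,S(b,b')^2=1/n$. The total weight of
these terms is at most $2\cdot\frac32\cdot2^{-d-1}\le2/n$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $P$ have no ties in any column, and let $D$ be the LHD of its ranks. Then
\[
|\Delta_{kl}(u,u';D)|\le|\Delta_{kl}(u,u';P)|+|\Delta_{kl}(u,1;P)|+|\Delta_{kl}(1,u';P)|+1/n .
\]
\end{lemma}

\begin{proof}
The sets of runs whose $k$th coordinate is below $u$ in $P$ and in $D$ are initial segments of the same order.
Their sizes differ by at most $n|\Delta_{kl}(u,1;P)|+1/2$, and this bounds their symmetric difference. The
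same holds for column $l$ and $u'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CD}(i)]
The lower bound is Proposition~\ref{prop:lower}(ii). By \eqref{eq:final} there are $m$ binary flags in
dimension $\log_2n$ with $\cE\lesssim m^2/n^3$. Scramble the columns of their LHD independently and take
ranks. By Lemmas~\ref{lem:scr} and~\ref{lem:rank} and formula \eqref{eq:star}, the resulting LHD has
$\E\,\Phi_{f_*}\lesssim\cE+n^{-2}\lesssim m^2/n^3$. Lemma~\ref{lem:kernels} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:runs}]
The lower bound follows from Proposition~\ref{prop:lower}(ii). Independent uniform points have
$\E\,\Phi_f\lesssim1/n$, which gives the upper bound when $m>\varepsilon^{-2}$. For
$1/\varepsilon\le m\le\varepsilon^{-2}$, let $n$ be the least power of two that is at least
$K(m/\varepsilon)^{2/3}$, where $K\ge1$. Then $n\ge m$. Apply Theorem~\ref{thm:CD}(i) with
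$\max(m,\lceil n^{3/4}\rceil)$ factors and delete the surplus columns. This gives
$\Phi_f\lesssim m^2/n^3+n^{-3/2}\le2K^{-3/2}\varepsilon^2$. It remains to take $K$ to be a large constant.
\end{proof}

\subsection*{S5. Arbitrary run sizes}

We need a prime in a short interval and a progression. For moduli that are powers of an odd prime, such
results are due to \citet{Gallagher72} and \citet{BanksShparlinski19}. We record the usual argument for
powers of two.

\begin{lemma}\label{lem:prime}
For all sufficiently large $x$ and every power of two $L\le x^{1/4}$, the interval $[x-x^{7/8},x]$ contains a
prime $q\equiv1\pmod L$.
\end{lemma}

\begin{proof}
We may assume $L>x^{1/4}/2$. Put $h=x^{7/8}$ and $Y=x^{3/20}$, so that $LY\le x^{2/5}$. Let $\varrho$ run over
the nontrivial zeros of all Dirichlet $L$-functions to the modulus $L$. We use two known facts about the zeros
with $|\Im\varrho|\le Y$, both recalled in \citet[Section~3]{BanksShparlinski19}.
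\begin{itemize}
\item[(a)] Because $L$ is a power of two, $1-\Re\varrho\gtrsim(\log LY\,\log\log LY)^{-3/4}$, with the
possible exception of one real zero of a real character \citep[Theorem~2]{Iwaniec74}.
\item[(b)] For fixed $\epsilon>0$, the number of zeros with $\Re\varrho\ge\sigma$ is
$O_\epsilon\bigl((LY)^{(12/5+\epsilon)(1-\sigma)}(\log LY)^{O(1)}\bigr)$, uniformly in $0\le\sigma\le1$
\citep{Huxley75}.
\end{itemize}
The real characters modulo $L$ have conductor dividing $8$, so their real zeros stay away from $1$. Thus, for
large $x$, all these zeros satisfy $\Re\varrho\le1-\vartheta$ with $\vartheta=(\log x)^{-4/5}$. With
$\epsilon=1/40$, the bound in (b) is at most $x^{0.97(1-\sigma)}(\log x)^{O(1)}$. Partial summation gives
\[
\sum_{|\Im\varrho|\le Y}x^{\Re\varrho-1}\le(\log x)^{O(1)}x^{-0.03\vartheta}=o(1).
\]
Fix a smooth function $w\ge0$ supported in $[-1,0]$ with integral one, and put $W(u)=w((u-x)/h)$. Integration
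by parts shows that its Mellin transform satisfies
$\widetilde W(\varrho)=O_A\bigl(hx^{\Re\varrho-1}(1+|\Im\varrho|h/x)^{-A}\bigr)$ for every $A$. Since
$Yh/x=x^{1/40}$, the zeros with $|\Im\varrho|>Y$ contribute $O(1)$ to $\sum_\varrho|\widetilde W(\varrho)|$.
The explicit formula for the von Mangoldt function $\Lambda$ now gives
\[
\frac L2\sum_{k\equiv1\ ({\rm mod}\ L)}\Lambda(k)W(k)=h-\sum_\varrho\widetilde W(\varrho)+O(L\log x)=(1+o(1))h .
\]
Proper prime powers contribute $O(Lx^{1/2}\log x)=o(h)$ to the left-hand side, so a prime must occur.
\end{proof}

\begin{lemma}\label{lem:stack}
Let $n^{19/20}\le m\le n$. There is a random set $P$ of $n$ points in $[0,1)^m$, almost surely without ties in
any column, with the following property. For all $k\ne l$ and $u,u'\in[0,1]$,
\[
n\Delta_{kl}(u,u';P)=b_0+\sum_rX_r,
\]
where $b_0$ is a constant with $|b_0|\le3n^{1/5}$, and the $X_r$ are independent with $\E X_r=0$,
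$|X_r|\le n^{1/5}$ and $\sum_r\E X_r^2\lesssim m^2/n$.
\end{lemma}

\begin{proof}
If $n<8m$, or if $n$ is below an absolute constant, then $n\lesssim m^2/n$ and independent uniform points
suffice. Otherwise let $N\ge2$ be the largest power of two not exceeding $n/(4m)$. Then $N\asymp n/m$,
$n_0=N^4\le n^{1/5}$ and $x=n/n_0\ge\max(N^{16},n^{4/5})$. Lemma~\ref{lem:prime} with $L=JN=N^4/2$ gives a
prime $q\equiv1\pmod{JN}$ such that $x/2\le q\le x$ and
\[
0\le n-qn_0\le nx^{-1/8}\le n/N^2 .
\]
Fix a completion in Theorem~\ref{thm:energy} with $\cE\lesssim N^{-6}$, and stack this design as in
Section~\ref{sec42}. There are $qJ\ge n/(4N)\ge m$ factors, of which we keep any $m$. Add $n-qn_0$ independent
uniform points. Their centered indicators are among the $X_r$ and have total variance at most $n/N^2$. In each
block, every column has one point in each dyadic interval of length $1/n_0$. The blocks are independent and
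each coordinate is uniform, so almost surely there are no ties.

Fix $k=(a,b)\ne l=(a',b')$. Let $Z_r$ be the number of runs of block $r$ in $[0,u)\times[0,u')$, and put
$X_r=Z_r-\E Z_r$ and $b_0=\sum_r(\E Z_r-n_0uu')$. Then $|X_r|\le n_0$. There are two types of blocks.

\emph{Blocks with $j_{rk}\ne j_{rl}$.} The two factors are a uniformly random pair of distinct columns of the
original design, under independent uniform scramblings. By Lemma~\ref{lem:scr}, $\E Z_r=n_0uu'$ and
$\E X_r^2\le n_0^2\cE+2\lesssim N^2$.

\emph{Blocks with $j_{rk}=j_{rl}$.} By \eqref{eq:stack} these occur only if $a\ne a'$. Call
$h=h_{rk}-h_{rl}\in\Z_N$ the shift of such a block. Block $r$ is of this type with shift $h$ exactly when
\[
\ind(r+a)-\ind(r+a')+b-b'\equiv Jh\pmod{JN}.
\]
As $r$ runs over $\GF(q)\setminus\{-a,-a'\}$, the ratio $(r+a)/(r+a')$ takes each value other than $0$ and $1$
once. Hence the number of blocks with shift $h$ is $(q-1)/(JN)+\epsilon_h$, where $\sum_h|\epsilon_h|\le3$.

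In a block with shift $h$, each of the $N$ squares $T^hI\times I$, where $I$ is a dyadic interval of length
$1/N$, contains $n_0/N$ runs. Each run is uniform in its square, because $\psi_{rk}$ and $\psi_{rl}$ are
independent. Let $\kappa_u(I)$ be the proportion of $I$ that lies below $u$. Then
\[
\E Z_r=\frac{n_0}N\sum_I\kappa_u(T^hI)\,\kappa_{u'}(I).
\]
The average of this expression over $h\in\Z_N$ is $n_0uu'$, since $T$ permutes the intervals cyclically. It
follows that $|b_0|\le3n_0$.

At most one interval has $0<\kappa_u<1$, and at most one has $0<\kappa_{u'}<1$. A square that is cut in
neither direction contributes a constant to $Z_r$. A square that is cut in only one direction contributes a
count within $1$ of its mean. A square is cut in both directions for at most one shift $h$, and then no other
square is cut. So $|X_r|\le n_0/N=N^3$ for that shift, and $|X_r|\le2$ for the others. The total variance of
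the blocks of this type is at most
\[
4q+\Bigl(\frac{q}{JN}+3\Bigr)N^6\lesssim qN^2,
\]
where we used $q\ge N^4$.

Altogether, $\sum_r\E X_r^2\lesssim qN^2+n/N^2\lesssim n/N^2\asymp m^2/n$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:CD}(ii) and~\ref{thm:star}]
The lower bounds follow from Proposition~\ref{prop:lower}(ii), since $\Phi_{f_*}\le3(\Delta^*)^2$ by
\eqref{eq:star}. Let $P$ be as in Lemma~\ref{lem:stack}, and let $D$ be the LHD of its ranks. Since
$m^2/n\ge n^{9/10}$, we have $\E\,\Delta_{kl}(u,u';P)^2\lesssim m^2/n^3$ for all $k\ne l$ and $u,u'$.
Lemma~\ref{lem:rank}, formula \eqref{eq:star} and Markov's inequality show that
$\Phi_{f_*}(D)\lesssim m^2/n^3$ with probability at least $1/2$.

Next, $n^{1/5}\sqrt{\log n}\lesssim m/\sqrt n$. For a large absolute constant $C$, Bernstein's inequality
therefore gives
\[
\Pr\bigl\{|\Delta_{kl}(u,u';P)|>Cm\sqrt{\log n}/n^{3/2}\bigr\}\le n^{-10}.
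\]
There are at most $4n^4$ choices of $k$, $l$ and $u,u'\in\{0,1/n,\ldots,1\}$. So with probability at least
$15/16$, none of these events occurs. By monotonicity of the counts, passing to arbitrary $u$ and $u'$ adds at
most $2/n$. Lemma~\ref{lem:rank} then gives $\Delta^*(D)\lesssim m\sqrt{\log n}/n^{3/2}$. Some outcome has both
properties, and Lemma~\ref{lem:kernels} transfers the bound from $f_*$ to every classical kernel.
\end{proof}

\end{document}
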